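\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\SK}{S_{\rightarrow}}
\newcommand{\ly}{\mathsf{y}}
\newcommand{\lz}{\mathsf{z}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
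\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf The Complexity of Unique Informations and Deficiencies\\ of Samplable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Banerjee, Olbrich, Jost and Rauh compare the minimum-synergy unique information with a weighted input and a weighted output deficiency, and prove that it bounds the one-way secret key rate from above. We determine how hard these quantities are to evaluate, up to an inverse-polynomial additive error, when the source is given by a sampling circuit. Shannon quantities then lie in the polynomial hierarchy. We show that the two deficiencies, the two unique informations they induce, and the minimum-synergy unique information are all PSPACE-complete, and we classify all five when one of the three alphabets has polynomial size. For a target of polynomial size, the input deficiency and the key rate fall into the polynomial hierarchy, while the output deficiency and the minimum-synergy unique information remain PSPACE-complete. In the same model, every upper bound on the one-way rate that vanishes under Blackwell dominance is PSPACE-hard, even if the legitimate receiver observes a single bit.
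\end{abstract}

\section{Introduction}
Let $S$ be a finite random variable, called the target, and let $Y$ and $Z$ be two observations of it. An information decomposition~\cite{WB} writes
\begin{align}
I(S;Y)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{SI}(S;Y,Z),\\
I(S;Y|Z)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{CI}(S;Y,Z),
\end{align}
with nonnegative \emph{unique}, \emph{shared} and \emph{complementary} parts. The shared part is symmetric in $Y$ and $Z$, which amounts to the \emph{consistency condition}
\begin{align}\label{eq:cons}
\widetilde{UI}(S;Z\backslash Y)=\widetilde{UI}(S;Y\backslash Z)+I(S;Z)-I(S;Y).
\end{align}

Banerjee, Olbrich, Jost and Rauh~\cite{BOJR} study five measures of what $Y$ knows and $Z$ does not. The \emph{weighted output deficiency} $\delta_o$ and the \emph{weighted input deficiency} $\delta_i$ measure the error made in imitating one channel by randomizing after, respectively before, another channel. They induce unique informations $UI_o$ and $UI_i$, and the latter is the measure of Harder, Salge and Polani~\cite{HSP}. All four are at most the \emph{minimum-synergy unique information} $UI$ of Bertschinger et al.~\cite{BROJA}. If Alice, Bob and Eve observe copies of $S$, $Y$ and $Z$, then $UI$ also bounds the one-way secret key rate $\SK$ from above~\cite[Theorem~37]{BOJR}.

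This bound has an advantage over $\min\{I(S;Y),I(S;Y|Z)\}$: it vanishes whenever Eve can simulate Bob's observation. Its disadvantage is an optimization over joint distributions. Can one keep the advantage and simplify the bound? Are the deficiencies any simpler, and does it matter where the randomization is applied?

For a source given as a table these questions are hard to make precise, because all the programs are convex~\cite{BOJR,BRM} and simulability can be decided by a linear program~\cite{TL}. When the observations are long strings, however, the table is exponentially large, and a source is more naturally described by a circuit that samples it. In that model, comparing Shannon entropies is complete for statistical zero knowledge~\cite{GV}, and entropies can be approximated within the polynomial hierarchy $\PH$. The following example indicates why unique informations can be harder.

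\begin{example}\label{ex:path}
Let $e$ be a uniform edge of the path $0-1-2-3$, let $\tau$ be a uniform sign, and put $S=(e,\tau)$. Eve sees $Z=(v,\tau)$, where $v$ is a uniform endpoint of $e$. Bob sees a sign $Y$ with conditional mean $\tau b(e)$. By symmetry, Eve may restrict herself to answering with a sign of mean $\tau x(v)$. So she can simulate $Y$ exactly when the equations
\[
\tfrac12\bigl(x(v)+x(v')\bigr)=b(\{v,v'\})
\]
have a solution in $[-1,1]^4$. For $b=(1,0,-1)$ they do, and $UI=0$. For $b=(1,0,1)$ they do not, and $UI>0$. The two sources have the same $I(S;Y)$ and the same $I(S;Z)$.
\end{example}

Our results, all for sources given by sampling circuits, are as follows.
\begin{itemize}
\item Approximating any of the five measures to inverse-polynomial error is $\PS$-complete. If one of the three alphabets has polynomial size, then four of the fifteen resulting problems fall into $\PH$ and the other eleven remain $\PS$-complete (Theorem~\ref{thm:main}). Unless $\PH=\PS$, this distinguishes $\delta_i$, $\delta_o$ and $UI$ from one another.
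\item It is $\PS$-hard to distinguish $UI=0$ from an inverse-polynomial one-way key rate, even for binary $Y$ (Theorem~\ref{thm:binary}). Hence every improvement of the bound $\SK\le UI$ is $\PS$-hard to approximate. So is every relaxation that still vanishes when Eve can simulate Bob.
\item The Blackwell order remains $\PS$-hard, with an inverse-polynomial gap, when the target has only polynomially many values and $\delta_i=0$ (Theorem~\ref{thm:small}). For such targets the key rate itself can be approximated in $\PH$.
\end{itemize}

The closest earlier work is in quantum complexity theory. Cooney et al.~\cite{Cooney} showed that the fidelity of recovery, a quantum relative of $\delta_o$, is hard for quantum statistical zero knowledge and has two-message quantum interactive proofs. Liu~\cite{Liu} recently proved that such proofs capture $\PS$, using a sampler built from single steps of the sum-check protocol. The standard complete problem for two-message proofs asks whether a given state is near the image of a given channel (see~\cite{KLN}), and $\delta_i$ measures a classical version of this distance. The hardness of $\delta_i$ for large targets is therefore a close relative of Liu's theorem. Our Lemma~\ref{lem:system} also works with single sum-check steps, and we claim no novelty for that device. What is new here is the key rate gap, the hardness for small targets, and the upper bounds that complete the classification.

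The lower bounds are proved in Appendix~A and the upper bounds in Appendix~B.

\section{Unique informations and deficiencies of samplable sources}
Logarithms are natural, and $h_2$ is the binary entropy. For $(S,Y,Z)\sim P$, the alphabets $\Scal,\Ycal,\Zcal$ are the supports of the three variables. Write $\kappa=P_{Y|S}$, $\mu=P_{Z|S}$, $\bar\kappa=P_{S|Y}$ and $\bar\mu=P_{S|Z}$. Let $\Delta_P$ be the set of distributions $Q$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$.

\begin{definition}[\cite{BOJR,BROJA}]
With $\lambda$ ranging over channels from $\Zcal$ to $\Ycal$, $\bar\lambda$ over channels from $\Ycal$ to $\Zcal$, and $\star\in\{i,o\}$,
\begin{align*}
\delta_o(S;Y\backslash Z)&=\min_{\lambda}D(\kappa\|\lambda\circ\mu\,|P_S),\\
\delta_i(S;Y\backslash Z)&=\min_{\bar\lambda}D(\bar\kappa\|\bar\mu\circ\bar\lambda\,|P_Y),\\
UI_\star(S;Y\backslash Z)&=\max\{\delta_\star(S;Y\backslash Z),\ \delta_\star(S;Z\backslash Y)+I(S;Y)-I(S;Z)\},\\
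UI(S;Y\backslash Z)&=\min_{Q\in\Delta_P}I_Q(S;Y|Z).
\end{align*}
\end{definition}

Omitted arguments are always $(S;Y\backslash Z)$. The three unique informations satisfy~\eqref{eq:cons}. By \cite[Corollary~27]{BOJR} and Lemma~\ref{lem:var} below,
\begin{align}\label{eq:chain}
\delta_i\le UI_i\le UI,\qquad \delta_i\le\delta_o\le UI_o\le UI.
\end{align}
We say that $Z$ \emph{Blackwell dominates} $Y$ if $\kappa=\lambda\circ\mu$ for some $\lambda$~\cite{Blackwell}. This is equivalent to $UI=0$~\cite[Lemma~6]{BROJA}. For the one-way key rate we use the formula of Ahlswede and Csisz\'ar~\cite[Theorem~1]{AC},
\begin{align}\label{eq:AC}
\SK=\max_{UV-S-YZ}\ I(U;Y|V)-I(U;Z|V),
\end{align}
in which $U$ and $V$ need at most $|\Scal|^2$ values each (see~\cite[Theorem~4]{RBOJ}).

\begin{definition}
A \emph{sampler} is a Boolean circuit that maps uniform random bits to three strings $S,Y,Z$. Its size $n$ includes its input and output bits. One of the three variables is \emph{small} if it consists of at most $\log_2n$ bits.

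To \emph{approximate} a function $F$ of the source is to output, given a sampler and an integer $r$ in unary, a number within $1/r$ of $F$. This problem is \emph{in $\PS$} if it can be solved in polynomial space, and \emph{in $\PH$} if it can be solved in polynomial time with an oracle for a fixed language in $\PH$. It is \emph{$\PS$-hard} if any solution, used as an oracle, decides every language in $\PS$ in polynomial time.
\end{definition}

A variable with polynomially many values can be made small by padding the circuit. A small target models a class label observed through two high-dimensional signals.

\begin{theorem}\label{thm:main}
The complexity of approximating the five measures is given by the following table, where ``complete'' means $\PS$-complete.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Samplers & $\delta_i$ & $\delta_o$ & $UI$ & $UI_i$ & $UI_o$\\
\midrule
unrestricted & complete & complete & complete & complete & complete\\
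$Y$ small & complete & complete & complete & complete & complete\\
$S$ small & in $\PH$ & complete & complete & in $\PH$ & complete\\
$Z$ small & in $\PH$ & in $\PH$ & complete & complete & complete\\
\bottomrule
\end{tabular}
\end{center}
The hardness statements for small $Y$ and for small $Z$ hold even if that variable is binary.
\end{theorem}

\section{Lower bounds}
We reduce from the $\PS$-complete problem of evaluating a quantified Boolean formula $\Phi$. The first step replaces the three equations of Example~\ref{ex:path} by an exponentially large sparse system. For real functions on a finite set $\Omega$, we write $\langle f,g\rangle$ for the \emph{average} of $fg$ and $\|f\|$ for the \emph{average} of $|f|$.

\begin{lemma}\label{lem:system}
From $\Phi$ one can compute the following in polynomial time:
\begin{itemize}
\item an integer $m\geq 1$ and the list of elements of a set $W\subset\Omega:=\Fb_2^m$, whose size $k$ is a power of two;
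\item a linear map $c\colon\Omega\to\Gamma$ that maps $W$ bijectively onto $\Gamma$;
\item a circuit for a matrix $M\colon\Omega\times\Omega\to\{0,\pm1\}$ with $M(a,v)=0$ unless $a+v\in W$;
\item circuits for two functions $b^0,b^1\colon\Omega\to(-1,1)\cap\frac1k\mathbb Z$ that differ by a permutation of $\Omega$.
\end{itemize}
Put $A=M/k$ and $\gamma=k^{-2}$, and let $\chi\in\{0,1\}$ be the truth value of $\Phi$. Then
\begin{enumerate}
\item[(a)] $Ax=b^{\chi}$ for some $x\in[-1,1]^\Omega$;
\item[(b)] $\langle t,b^{1-\chi}\rangle\ge\|A^\top t\|+\gamma$ for some $t\in[-1,1]^\Omega$.
\end{enumerate}
\end{lemma}

\subsection{Upper bounds on the one-way secret key rate}
A solution $x$ gives Eve a simulation, as in Example~\ref{ex:path}. The absence of a simulation does not in general give a key, since $\mu$ may still be less noisy than $\kappa$. In our source, however, Alice can use the certificate $t$ to select samples on which Bob has an advantage.

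\begin{theorem}\label{thm:binary}
There are a polynomial $p$ and a polynomial-time map from formulas $\Phi$ to samplers, with $Y$ binary and $Y-S-Z$ a Markov chain, such that
\begin{enumerate}
\item[(a)] if $\Phi$ is true, then $UI=0$;
\item[(b)] if $\Phi$ is false, then $\delta_i\ge1/p(|\Phi|)$ and $\SK\ge1/p(|\Phi|)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:any}
Let $F$ be any function of finite sources such that $F\ge\min\{\delta_i,\SK\}$, and $F=0$ whenever $Z$ Blackwell dominates $Y$. Then approximating $F$ is $\PS$-hard, even for binary $Y$. For unrestricted samplers of size $n$ and any fixed $\varepsilon\in(0,1)$, it is $\PS$-hard to distinguish $F=0$ from $F\ge n^{1-\varepsilon}$.
\end{corollary}

No continuity, additivity or consistency is required of $F$. The corollary covers the five measures, and since they are at most $n$, the exponent cannot be raised above one. When $Z$ is binary, the consistency condition brings in the hard direction from the other side.

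\begin{corollary}\label{cor:Z}
Approximating $UI$, $UI_i$ or $UI_o$ is $\PS$-hard for binary $Z$.
\end{corollary}

\begin{remark}
In Theorem~\ref{thm:binary}, the Markov chain makes the two-way key rate against a passive adversary equal to $I(S;Y|Z)=I(Y;S)-I(Y;Z)$, a Shannon quantity. In case (b) both $UI(S;Y\backslash Z)$ and $UI(Y;S\backslash Z)\ge I(Y;S)-I(Y;Z)$ are positive. By the theorem of Maurer and Wolf~\cite{MW}, as stated in~\cite[Theorem~39]{BOJR}, the rate against an \emph{active} adversary equals the passive rate if both are positive, and is zero otherwise. Approximating the active rate is therefore $\PS$-hard for these sources.
\end{remark}

\subsection{Small targets}
In Theorem~\ref{thm:binary} each equation has its own values of $S$. A small target has too few values for that. Instead we use the description of Blackwell dominance by posteriors~\cite{Blackwell,MW}: each posterior given $Y$ must be a mixture of posteriors given $Z$, and these mixtures must together use each value of $Z$ with its prescribed probability. The input deficiency tests only the first requirement. We place all the equations in the second.

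\begin{theorem}\label{thm:small}
There are a polynomial $p$ and a polynomial-time map from formulas $\Phi$ to samplers with $S$ small and $\delta_i=0$, such that
\begin{enumerate}
\item[(a)] if $\Phi$ is true, then $UI=0$;
\item[(b)] if $\Phi$ is false, then in some decision problem about $S$ with rewards in $[-1,1]$, the optimal expected reward from $Y$ exceeds that from $Z$ by at least $1/p(|\Phi|)$, and $\delta_o\ge1/(2p(|\Phi|)^2)$.
\end{enumerate}
\end{theorem}

The corrected version of~\cite{BOJR} gives an example with $\delta_i=0<UI$. By Theorem~\ref{thm:small}, it remains $\PS$-hard to decide whether $UI$ vanishes when one already knows that $\delta_i$ does.

\section{Upper bounds}
The three basic quantities can be expressed through one family of convex programs. A Lagrangian connection between deficiency and $UI$ was observed earlier in~\cite{VGS}. Let $\Qcal$ be the set of distributions $Q$ with $Q_{SY}=P_{SY}$ that are supported in $E=\{(s,y,z):P(s,y)P(s,z)>0\}$. For $\alpha,\beta\ge0$ put
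\begin{align}\label{eq:g}
g_Q(s,y,z)=\ln\frac{Q(s|y,z)}{P(s|z)}+\alpha\ln\frac{Q(z)}{P(z)}+\beta\ln\frac{Q(s,z)}{P(s,z)},\qquad
\Psi_{\alpha,\beta}(Q)=\Eb_Q\,g_Q.
\end{align}
For distributions $\rho>0$ and $\nu$ on $\Zcal$, put
\begin{align}\label{eq:Theta}
D_\rho(y,\nu)=\sum_sP(s|y)\ln\frac{P(s|y)}{\sum_z\nu(z)P(s,z)/\rho(z)},\qquad
\Theta(\rho)=\sum_yP(y)\min_\nu D_\rho(y,\nu).
\end{align}

\begin{lemma}\label{lem:var}
For every finite source the following hold.
\begin{enumerate}
\item[(a)] $\delta_i=\min_\Qcal\Psi_{0,0}=\Theta(P_Z)$ and $\delta_o=\min_\Qcal\Psi_{1,0}=\sup_{\rho>0}\Theta(\rho)$.
\item[(b)] If $\ln|\Scal|\le n$, $\beta\ge2n>0$ and $\varepsilon=\sqrt{n/(2\beta)}$, then $0\le UI-\min_\Qcal\Psi_{0,\beta}\le2\varepsilon n+2h_2(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:pspace}
For unrestricted samplers, approximating $\delta_i$, $\delta_o$, $UI$, $UI_i$ or $UI_o$ is in $\PS$.
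\end{theorem}

\begin{proposition}\label{prop:ph}
\leavevmode
\begin{enumerate}
\item[(a)] For small $S$, approximating $\delta_i$, $UI_i$ or $\SK$ is in $\PH$.
\item[(b)] For small $Z$, approximating $\delta_i$ or $\delta_o$ is in $\PH$.
\item[(c)] For small $S$, $UI$ can be approximated in time $(nr)^{O(|\Scal|)}$ with an oracle in $\PH$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} follows. Its upper bounds are Theorem~\ref{thm:pspace} and Proposition~\ref{prop:ph}. Its lower bounds come from~\eqref{eq:chain} together with Corollary~\ref{cor:any} for the first two rows, Theorem~\ref{thm:small} for the third, and Corollary~\ref{cor:Z} for the fourth.

Part (c) limits how small the target in Theorem~\ref{thm:small} can be. Padding gives $|\Scal|\le n^{\varepsilon}$ for any fixed $\varepsilon>0$. A target of constant size would imply $\PH=\PS$, and one of size $n^{o(1)}$ would place $\PS$ in time $2^{n^{o(1)}}$ with an oracle in $\PH$.

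\section{Conclusion}
For samplable sources, an upper bound on the one-way key rate cannot vanish under Blackwell dominance without being $\PS$-hard to approximate. The minimum-synergy unique information attains this lower limit. Unless $\PH=\PS$, randomization at the input and at the output also differ in complexity: for small targets, the decomposition of~\cite{HSP} is strictly easier than that of~\cite{BROJA} or the one induced by $\delta_o$, and the key rate is strictly easier than its bound $UI$.

Two questions remain open. Our gap for small targets is inverse polynomial, and we do not know the complexity of $UI$ for small targets and constant error. We also do not know whether $\SK$ can be approximated in polynomial space for unrestricted samplers.

\section*{Appendix}
\subsection*{A. Proofs of the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
\emph{Arithmetization.} We use Shen's form~\cite{Shen} of the sum-check protocol~\cite{LFKN,Shamir}. Assume that $\Phi$ is in prenex conjunctive normal form with variables $X_1,\dots,X_\ell$, quantified in this order, and that each variable occurs at most three times. To arrange the last condition, replace the occurrences of a variable by fresh innermost existential variables, and join them to the original by a cycle of implications.

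Let $T=\ell(\ell+1)+1$, let $q$ be the least power of two with $q\ge6T$, and let $\Fb$ be the field of order $q$. For $u\in\Fb^{q+1}$ put
\[
f_0(u)=\prod_{\text{clauses }C}\Bigl(1-\prod_{L\in C}(1-L(u))\Bigr),
\]
where the literals $X_j$ and $\neg X_j$ are read as $u_j$ and $1-u_j$. Coordinates beyond $\ell$ are dummies. For a univariate polynomial $g$ and $\xi\in\Fb$, consider the three operations
\[
(1-\xi)g(0)+\xi g(1),\qquad g(0)g(1),\qquad g(0)+g(1)-g(0)g(1),
\]
called linearization, $\forall$ and $\exists$. Form a list of $T$ steps as follows. For $j=\ell,\dots,1$, linearize each of the first $\ell$ coordinates and then apply the quantifier of $X_j$ to coordinate $j$. Finish by linearizing coordinate $1$. Let step $i$ apply the operation $\Lambda_i(g,\xi)$ to coordinate $j_i$, and define
\[
f_i(u)=\Lambda_i(g_{i,u},u_{j_i}),
\]
where $g_{i,u}$ is $f_{i-1}$ as a polynomial in coordinate $j_i$, with the other coordinates fixed as in $u$. Every $f_i$ has degree at most three in each coordinate, since this holds for $f_0$, linearization preserves it, and quantifiers act only on multilinear polynomials. Linearization does not change values at Boolean points and does not reintroduce a quantified coordinate. Hence $f_T$ is the constant $\chi$.

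\emph{The index set.} Let $\Gcal$ be the space of polynomials of degree at most three, which contains $\Fb$ as the constants. Identify $0,\dots,T$ with distinct elements of $\Fb$, and put $\Omega=\Fb\times\Fb^{q+1}\times\Gcal$, viewed as a vector space over $\Fb_2$. Let $W$ consist of the triples whose middle entry has at most one nonzero coordinate. There are $1+(q+1)(q-1)=q^2$ such middle entries, so $k=q^7$. Let $B$ be the $2\times(q+1)$ matrix with one nonzero column from each one-dimensional subspace of $\Fb^2$. Then $c(i,u,g)=(i,Bu,g)$ maps $W$ bijectively onto $\Gamma=\Fb\times\Fb^2\times\Gcal$.

\emph{The equations.} Let $u^{(i)}$ be $u$ with coordinate $j_i$ set to zero. For unknowns $\pi\in[0,1]^\Omega$, $1\le i\le T$ and $\alpha\in\Fb$, put
\[
\inn_i(u,\alpha)=\sum_{g\in\Gcal:\ g(u_{j_i})=\alpha}\pi(i,u^{(i)},g),\qquad
\out_i(u,\alpha)=\sum_{g\in\Gcal:\ \Lambda_i(g,u_{j_i})=\alpha}\pi(i,u^{(i)},g).
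\]
For $\zeta\in\{0,1\}$, put $\out_0(u,\alpha)=\one\{\alpha=f_0(u)\}$ and $\inn_{T+1}(u,\alpha)=\one\{\alpha=\zeta\}$, and impose
\begin{align}\label{eq:system}
\out_i(u,\alpha)-\inn_{i+1}(u,\alpha)=0\qquad(0\le i\le T).
\end{align}
Index this equation by $(i,u,\alpha)\in\Omega$, and give all other indices the equation $0=0$. The system has the form $M\pi=\beta^\zeta$. The entries of $M$ and $\beta^\zeta$ lie in $\{0,\pm1\}$ and are computable in polynomial time, and $M(a,v)=0$ unless $a+v\in W$. Each row has at most $2q^4$ nonzero entries.

If $\zeta=\chi$, take $\pi(i,u^{(i)},g)=\one\{g=g_{i,u}\}$ and set the other unknowns to zero. Both terms of~\eqref{eq:system} then equal $\one\{\alpha=f_i(u)\}$.

Now let $\zeta\ne\chi$ and let $\pi\in[0,1]^\Omega$ be arbitrary. With $u$ uniform, define
\begin{align*}
\mathrm{In}_i&=\Eb_u\sum_{\alpha\ne f_{i-1}(u)}\inn_i(u,\alpha),&
\mathrm{Out}_i&=\Eb_u\sum_{\alpha\ne f_i(u)}\out_i(u,\alpha),\\
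\mathrm{Err}_i&=\Eb_u\sum_{g\ne g_{i,u}}\pi(i,u^{(i)},g),&
R_i&=\Eb_u\sum_\alpha|\out_i(u,\alpha)-\inn_{i+1}(u,\alpha)|.
\end{align*}
Then $\mathrm{Out}_0=0$, $\mathrm{In}_{T+1}=1$ and $R_i\ge\mathrm{In}_{i+1}-\mathrm{Out}_i$. Put $\vartheta=1-3/q$. The polynomial $g_{i,u}$ depends only on $u^{(i)}$, which is independent of $u_{j_i}$, and distinct elements of $\Gcal$ agree in at most three points. So $\mathrm{In}_i\ge\vartheta\,\mathrm{Err}_i\ge\vartheta\,\mathrm{Out}_i$ for $1\le i\le T$. Therefore
\[
\sum_{i=0}^TR_i\ \ge\ \sum_{i=0}^T\vartheta^iR_i\ \ge\ \sum_{i=0}^T\vartheta^i\,\mathrm{In}_{i+1}-\sum_{i=1}^T\vartheta^{i-1}\,\mathrm{In}_i\ =\ \vartheta^T\ \ge\ \tfrac12.
\]
Since $|\Omega|=q^5\cdot q^{q+1}$, this says that $\|M\pi-\beta^\zeta\|\ge q^{-5}/2$.

\emph{Normalization.} Put $x=2\pi-\one$ and $b^\zeta=(2\beta^\zeta-M\one)/k$. Then $|b^\zeta|\le(2+2q^4)/q^7<1$ and $Ax-b^\zeta=2(M\pi-\beta^\zeta)/k$. This gives (a). For $\zeta\neq\chi$, the minimax theorem gives
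\[
\max_t\bigl(\langle t,b^\zeta\rangle-\|A^\top t\|\bigr)=\max_t\min_x\,\langle t,b^\zeta-Ax\rangle=\min_x\|b^\zeta-Ax\|\ge q^{-12}\ge\gamma,
\]
with $t$ and $x$ ranging over $[-1,1]^\Omega$. This is (b). Finally, step $T$ is a linearization, so $g\mapsto\Lambda_T(g,\xi)$ is a nonzero linear functional and $(M\one)(T,u,\alpha)=q^3$ for every $\alpha\in\Fb$. Hence exchanging $(T,u,0)$ with $(T,u,1)$ for all $u$ turns $b^0$ into $b^1$.
\end{proof}

In the remaining proofs of this appendix, $[\theta]$ denotes a fresh random sign with mean $\theta\in[-1,1]$. We fix $b\in\{b^0,b^1\}$. If $b=b^\chi$, then $x$ is the solution from Lemma~\ref{lem:system}(a). If $b=b^{1-\chi}$, then $t$ is the certificate from Lemma~\ref{lem:system}(b) and $h=A^\top t$, so that
\begin{align}\label{eq:cert}
|h(v)|\le1\ \text{ for all }v,\qquad\langle t,b\rangle\ge\|h\|+\gamma.
\end{align}
The reductions in Theorems~\ref{thm:binary} and~\ref{thm:small} take $b=b^1$. The samplers use neither $x$ nor $t$. All means that occur in them are multiples of $1/(2k)$, so they sample exactly from fair bits.

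\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Draw $a\in\Omega$ uniformly and $v\in a+W$ uniformly. Independently draw a uniform sign $\tau$ and a fair coin. Output
\[
(S,Y,Z)=\begin{cases}
\bigl((a,\tau),\ [\tau b(a)],\ (v,[\tau M(a,v)])\bigr)&\text{on heads},\\
\bigl(v,\ [0],\ (v,[0])\bigr)&\text{on tails}.
\end{cases}
\]
The value of $S$ reveals the coin, and $Y-S-Z$ is a Markov chain. Each of $Y$ and $Z$ is uniform and independent of the coin.

Let $b=b^\chi$. On seeing $Z=(v,\omega)$, Eve outputs $[\omega x(v)]$. The mean of her output is $\tau(Ax)(a)=\tau b(a)$ given $S=(a,\tau)$, and zero given $S=v$. So $Z$ Blackwell dominates $Y$ and $UI=0$.

Let $b=b^{1-\chi}$. Bayes' rule gives
\begin{align}\label{eq:bayes}
\Eb\bigl(\tau t(a)\mid\text{heads},Y=y\bigr)=y\langle t,b\rangle,\qquad
\Eb\bigl(\tau t(a)\mid\text{heads},Z=(v,\omega)\bigr)=\omega h(v).
\end{align}

\emph{Input deficiency.} Fix $y$, and define $\varphi\colon\Scal\to[-1,1]$ by $\varphi(a,\tau)=y\tau t(a)$ and $\varphi(v)=-|h(v)|$. By \eqref{eq:bayes} and~\eqref{eq:cert}, its mean under $\bar\kappa_y$ is $\frac12(\langle t,b\rangle-\|h\|)\ge\gamma/2$. Its mean under $\bar\mu_{(v,\omega)}$ is $\frac12(y\omega h(v)-|h(v)|)\le0$. So $\bar\kappa_y$ has $\ell_1$-distance at least $\gamma/2$ from every mixture of the $\bar\mu_z$. Pinsker's inequality gives $\delta_i\ge\gamma^2/8$.

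\emph{Key rate.} Put $\theta=\gamma/2$. On heads, Alice sets $V=1$ with probability $\theta$, and in that case $U=[\tau t(a)]$. On tails, she sets $V=1$ with probability $|h(v)|$, and in that case $U=[0]$. Otherwise $V=0$ and $U$ is constant. Then $\Pr(V=1\mid Y)=(\theta+\|h\|)/2$ and $\Pr(V=1\mid Z=(v,\omega))=(\theta+|h(v)|)/2$. By~\eqref{eq:bayes},
\[
\Eb(U\mid V=1,Y=y)=y\theta',\quad\text{where }\theta'=\frac{\theta\langle t,b\rangle}{\theta+\|h\|},\qquad
\bigl|\Eb(U\mid V=1,Z=(v,\omega))\bigr|=\frac{\theta|h(v)|}{\theta+|h(v)|}\le\theta.
\]
By~\eqref{eq:cert}, $\theta'\ge\theta+\theta^2/(\theta+\|h\|)$. Given $V=1$, both $Y$ and $U$ are uniform. A sign with mean $\xi$ has entropy $\ln2-J(\xi)$, where $J(\xi)=\sum_{j\ge1}\xi^{2j}/(2j(2j-1))$. Hence
\[
I(U;Y|V=1)-I(U;Z|V=1)\ge J(\theta')-J(\theta)\ge\frac{\theta'^2-\theta^2}{2}\ge\frac{\theta^3}{\theta+\|h\|}.
\]
Multiplying by $\Pr(V=1)$ and using~\eqref{eq:AC} gives $\SK\ge\theta^3/2=\gamma^3/16$.
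\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The first claim is immediate from Theorem~\ref{thm:binary}. For the second, take $N$ independent copies of that source. Blackwell dominance is preserved. Independent copies of $U$ and $V$ in~\eqref{eq:AC} show that $\SK$ grows by a factor of at least $N$.

The same is true of $\delta_i$. Under any mixture of the products $\bar\mu_{z_1}\times\dots\times\bar\mu_{z_N}$, the conditional law of $S_j$ given $S_1,\dots,S_{j-1}$ is a mixture of the $\bar\mu_z$. By the chain rule, the divergence of $\bar\kappa_{y_1}\times\dots\times\bar\kappa_{y_N}$ from the mixture is at least $\sum_j\min_\nu D(\bar\kappa_{y_j}\|\bar\mu\circ\nu)$. Now average over $y_1,\dots,y_N$.

So $F=0$ if $\Phi$ is true and $F\ge N/p(|\Phi|)$ otherwise. If one copy has size $n_0$, then $n=Nn_0$, and the choice $N=(n_0\,p(|\Phi|))^{\lceil1/\varepsilon\rceil}$ gives $N/p(|\Phi|)\ge n^{1-\varepsilon}$.
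\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Z}]
Let $P^0$ and $P^1$ be the sources in the proof of Theorem~\ref{thm:binary} for $b=b^0$ and $b=b^1$. They have the same $(S,Z)$-marginal. They also have the same $I(S;Y)=\frac12\Eb_aJ(b(a))$, because $b^1$ is a permutation of $b^0$. For $F\in\{UI,UI_i,UI_o\}$, equations \eqref{eq:cons} and~\eqref{eq:chain} give
\[
F_{P^{1-\chi}}(S;Z\backslash Y)-F_{P^{\chi}}(S;Z\backslash Y)=F_{P^{1-\chi}}(S;Y\backslash Z)-F_{P^{\chi}}(S;Y\backslash Z)\ge\gamma^2/8.
\]
Exchange the outputs $Y$ and $Z$ in both samplers, so that $Z$ becomes binary. Approximating $F$ for each of them to within $\gamma^2/32$ determines $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\emph{Labels.} In this proof $a,v\in\Omega$, and $\sigma,\omega$ are signs. A \emph{$Y$-label} is a pair $\ly=(v,\sigma)$, and its \emph{color} is $(c(v),\sigma)$. A \emph{$Z$-label} $\lz$ is either an \emph{equation label} $(a,\sigma,\omega)$ or a \emph{variable label} $(v,\omega)$. The $Y$-label $(v,\sigma)$ is \emph{adjacent} to the equation labels $(a,\sigma,\pm1)$ with $a\in v+W$ and to the variable labels $(v,\pm1)$. Since $c$ is injective on every translate of $W$, a $Z$-label is adjacent to at most one $Y$-label of each color.

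\emph{Vectors.} Put $N(v)=(1,(-1)^{v_1},\dots,(-1)^{v_m})$. For the ordinary dot product, $N(v)\cdot N(v)=m+1$, and $|N(v)\cdot N(v')|\le m-1$ if $v\ne v'$. To each $Z$-label we assign a vector $\psi(\lz)$ made of a \emph{head} in $\Rb^\Gamma$ and one \emph{block} in $\Rb^{m+1}$ for each of the $2k$ colors. With $\mathbf e_g$, $g\in\Gamma$, the standard basis of $\Rb^\Gamma$, the head is
\[
\omega\,\mathbf e_{c(a)}\quad\text{for }\lz=(a,\sigma,\omega),\qquad
-\omega\sum_{a\in v+W}A(a,v)\,\mathbf e_{c(a)}\quad\text{for }\lz=(v,\omega).
\]
In both cases the absolute values of its entries sum to at most one. The block of a given color is $N(v)$ if $\lz$ is adjacent to a label $(v,\sigma)$ of that color, and zero otherwise. Pad with zeros so that the dimension $d=O(km)$ is a power of two.

For any $\xi\in[-1,1]^\Omega$, define a channel $K_\xi$ from $Y$-labels to adjacent $Z$-labels. From $(v,\sigma)$ it moves with probability $\frac12$ each to
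\[
\bigl(a,\sigma,[\sigma M(a,v)\xi(v)]\bigr)\ \text{ with $a$ uniform in $v+W$},\qquad\text{or to}\qquad\bigl(v,[\sigma\xi(v)]\bigr).
\]
The two cases contribute $\pm\frac12\sigma\xi(v)\sum_aA(a,v)\mathbf e_{c(a)}$ to the mean of the head, so this mean is zero. The blocks do not depend on $\omega$. Therefore
\begin{align}\label{eq:mean}
\phi(\ly):=\sum_{\lz}K_\xi(\lz|\ly)\,\psi(\lz)\quad\text{does not depend on }\xi.
\end{align}
Taking $\xi=0$ shows that $\phi$ is computable in polynomial time. Its entries lie in $[-1,1]$ and are multiples of $1/(2k)$.

\emph{The source.} Draw three independent objects: a uniform $S=(j,\tau)\in\{1,\dots,d\}\times\{\pm1\}$, a uniform $Y$-label $\ly$, and a $Z$-label $\lz$. With probability $\frac12$ each, $\lz$ is the equation label $(a,\sigma,[\sigma b(a)])$ with $a,\sigma$ uniform, or a uniform variable label. Output $S$ and
\[
Y=\bigl(\ly,[\tau\phi_j(\ly)]\bigr),\qquad Z=\bigl(\lz,[\tau\psi_j(\lz)]\bigr).
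\]
After padding the circuit, $S$ is small. The posteriors are
\begin{align}\label{eq:post}
P\bigl(j,\tau\mid Y=(\ly,\epsilon)\bigr)=\frac{1+\epsilon\tau\phi_j(\ly)}{2d},\qquad
P\bigl(j,\tau\mid Z=(\lz,\epsilon)\bigr)=\frac{1+\epsilon\tau\psi_j(\lz)}{2d}.
\end{align}
Every pair $(\lz,\epsilon)$ has positive probability, since $|b|<1$. So \eqref{eq:mean} and~\eqref{eq:post} give $\delta_i=0$.

\emph{The case $b=b^\chi$.} Apply $K_x$ to a uniform $Y$-label. If the result is an equation label, then $(a,\sigma)$ is uniform and $\omega$ has conditional mean $\sigma(Ax)(a)=\sigma b(a)$. If it is a variable label, then it is uniform, because $\sigma$ is. Thus $K_x$ couples the law of $\ly$ with the law of $\lz$. On seeing $(\lz,\epsilon)$, Eve draws $\ly$ from its conditional law given $\lz$ under this coupling, and outputs $(\ly,\epsilon)$. Given $S=(j,\tau)$, her label is uniform. Given also $\ly$, her sign has mean $\tau\phi_j(\ly)$ by~\eqref{eq:mean}. This is the channel $\kappa$, so $UI=0$.

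\emph{The case $b=b^{1-\chi}$.} For $\ly=(v,\sigma)$, let $w(\ly)\in[-1,1]^d$ have head $-\sigma\sum_{a\in v+W}t(a)\mathbf e_{c(a)}$, the vector $N(v)$ in the block of the color of $\ly$, and zeros elsewhere. The head of $\phi(\ly)$ is zero and its block of that color is $N(v)$. So $w(\ly)\cdot\phi(\ly)=m+1$. For adjacent labels,
\[
w(v,\sigma)\cdot\psi(a,\sigma,\omega)=m+1-\sigma\omega t(a),\qquad
w(v,\sigma)\cdot\psi(v,\omega)=m+1+\sigma\omega h(v),
\]
and both values are at least $m$. For nonadjacent labels the blocks contribute at most $m-1$ in absolute value and the heads at most $1$. Hence $\max_\ly|w(\ly)\cdot\psi(\lz)|$ equals $m+1-\sigma\omega t(a)$ for an equation label and $m+1+|h(v)|$ for a variable label. By~\eqref{eq:cert},
\begin{align}\label{eq:eve}
\Eb_\lz\max_\ly|w(\ly)\cdot\psi(\lz)|=m+1-\tfrac12\bigl(\langle t,b\rangle-\|h\|\bigr)\le m+1-\gamma/2.
\end{align}

Consider the decision problem with action set $\Ycal$ in which the action $(\ly,\epsilon)$ earns $\epsilon\tau w_j(\ly)$ in state $(j,\tau)$. By~\eqref{eq:post}, playing the observed value of $Y$ earns $(m+1)/d$ on average. By \eqref{eq:post} and~\eqref{eq:eve}, any action $Y'$ generated from $Z$ earns at most $(m+1-\gamma/2)/d$. The advantage is at least $\gamma/(2d)$. In particular $P_{SY}$ and $P_{SY'}$ are at $\ell_1$-distance at least $\gamma/(2d)$, and Pinsker's inequality gives $\delta_o\ge\frac12(\gamma/(2d))^2$.
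\end{proof}

\subsection*{B. Optimization problems}
We use the following continuity bound~\cite{AS}. If two laws of a pair $(X,X')$ are within total variation distance $\varepsilon\le\frac12$, and $X$ has at most $K$ values, then the two values of $H(X|X')$ differ by at most
\begin{align}\label{eq:AS}
\varepsilon\ln K+h_2(\varepsilon).
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
(a) For any nonnegative measure $R$ on triples, the log-sum inequality gives
\[
D(P_{SY}\|R_{SY})=\min_{Q:\ Q_{SY}=P_{SY}}D(Q\|R).
\]
In both applications below, $D(Q\|R)$ is infinite unless $Q\in\Qcal$. First take $R=P(s,z)\lambda(y|z)$ and minimize over $\lambda$. For fixed $Q$ the optimum is $\lambda=Q_{Y|Z}$, which gives $\delta_o=\min_\Qcal\Psi_{1,0}$. Next take $R=P(y)\bar\lambda(z|y)P(s,z)/\rho(z)$ and minimize over $\bar\lambda$. The optimum is $\bar\lambda=Q_{Z|Y}$, which gives
\[
\Theta(\rho)=\min_{Q\in\Qcal}\Bigl(\Psi_{0,0}(Q)+\Eb_Q\ln\frac{\rho(Z)}{P(Z)}\Bigr).
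\]
For $\rho=P_Z$ the left side is $\delta_i$ by definition. The expression in parentheses is $-H_Q(S|Y,Z)$ plus a linear function of $Q$. It is continuous, convex in $Q$ and concave in $\rho$, and $\Qcal$ is compact and convex. Its supremum over $\rho$ is $\Psi_{0,0}(Q)+D(Q_Z\|P_Z)=\Psi_{1,0}(Q)$. Sion's minimax theorem now gives $\sup_\rho\Theta(\rho)=\delta_o$.

(b) We have
\[
\Psi_{0,\beta}(Q)=I_Q(S;Y|Z)+D(Q_{S|Z}\|P_{S|Z}\,|Q_Z)+\beta D(Q_{SZ}\|P_{SZ}).
\]
On $\Delta_P\subset\Qcal$ only the first term remains, so $\min_\Qcal\Psi_{0,\beta}\le UI\le n$. Let $Q$ be a minimizer. Then $D(Q_{SZ}\|P_{SZ})\le n/\beta$, so these marginals are within total variation distance $\varepsilon$. For each $s$, resample $Z$ through a maximal coupling of $Q_{Z|s}$ and $P_{Z|s}$, keeping $S$ and $Y$. Since $Q_S=P_S$, this gives some $Q'\in\Delta_P$ within distance $\varepsilon$ of $Q$. Applying~\eqref{eq:AS} to $H(S|Z)$ and $H(S|Y,Z)$ yields
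\[
UI\le I_{Q'}(S;Y|Z)\le I_Q(S;Y|Z)+2\varepsilon n+2h_2(\varepsilon)\le\Psi_{0,\beta}(Q)+2\varepsilon n+2h_2(\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Probabilities and Shannon quantities can be evaluated in polynomial space by enumerating the inputs of the sampler. By Lemma~\ref{lem:var}, it suffices to approximate the minimum of $\Psi=\Psi_{\alpha,\beta}$ to within $O(\eta)$ in space polynomial in $n$, $1/\eta$ and $L=1+\alpha+\beta$, where $\alpha$, $\beta$ and $1/\eta$ are integers. We use a multiplicative iteration of Blahut--Arimoto type, with the standard analysis of~\cite{Arimoto,LFN}.

Define functions $\theta_j$ and distributions $Q_j\in\Qcal$ on $E$ by $\theta_0=0$ and
\[
Q_j(s,y,z)=P(s,y)\,\frac{e^{-\theta_j(s,y,z)/L}}{\sum_{z':(s,y,z')\in E}e^{-\theta_j(s,y,z')/L}},\qquad\theta_{j+1}=\theta_j+\tilde g_j.
\]
Here $\tilde g_j$ is a deterministically computed approximation of $g_{Q_j}$, with values in $\eta\mathbb Z$ and error at most $\eta$. For every $Q\in\Qcal$,
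\[
\Psi(Q)-\Eb_Q\,g_{Q_j}=D\bigl(Q_{S|YZ}\|(Q_j)_{S|YZ}\,|Q_{YZ}\bigr)+\alpha D\bigl(Q_Z\|(Q_j)_Z\bigr)+\beta D\bigl(Q_{SZ}\|(Q_j)_{SZ}\bigr),
\]
which lies between $0$ and $L\,D(Q\|Q_j)$. The function $\tilde g_j+L\ln(Q_{j+1}/Q_j)$ depends only on $(s,y)$. It therefore has the same mean under $Q_{j+1}$ as under a minimizer $Q^*$ of $\Psi$. Hence
\begin{align*}
\Psi(Q_{j+1})&\le\eta+\Eb_{Q_{j+1}}\Bigl(\tilde g_j+L\ln\frac{Q_{j+1}}{Q_j}\Bigr)
=\eta+\Eb_{Q^*}\Bigl(\tilde g_j+L\ln\frac{Q_{j+1}}{Q_j}\Bigr)\\
&\le2\eta+\Psi(Q^*)+L\bigl(D(Q^*\|Q_j)-D(Q^*\|Q_{j+1})\bigr).
\end{align*}
Since $D(Q^*\|Q_0)\le\ln|\Zcal|\le n$, summing over $j$ shows that some $j\le Ln/\eta$ has $\Psi(Q_j)\le\Psi(Q^*)+3\eta$.

It remains to bound the space. Let $\Xi_j=\max_E|\theta_j|$. Positive probabilities under $P$ are at least $2^{-n}$, so $|\ln Q_j|\le2n+2\Xi_j/L$ on $E$. The same bound holds for each of the three logarithms in~\eqref{eq:g}. Thus $\Xi_{j+1}\le3\Xi_j+2Ln+1$, and every value $\theta_j(s,y,z)$ with $j\le Ln/\eta$ has polynomially many bits.

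One value of $g_{Q_j}$ is obtained from values of $\theta_j$ by a bounded number of nested operations of the form $\ln\sum\exp$, each over strings of polynomial length. After factoring out the largest term, such an operation can be carried out to polynomially many bits of accuracy in polynomial space. We recompute each value of $\theta_j$ whenever it is needed. The recursion has polynomial depth and uses polynomial space per level. Finally we evaluate each $\Psi(Q_j)$ by enumeration and output the least value.
\end{proof}

If the source is given as a table of rational numbers, all iterates can be stored, and the same algorithm runs in time polynomial in the length of the table and in $r$.

\begin{proof}[Proof of Proposition~\ref{prop:ph}]
Call a function of strings \emph{easy} if it can be computed to within $1/r$ in polynomial time with an oracle in $\PH$, infinite values being recognized exactly. By Stockmeyer's theorem~\cite{Stockmeyer}, which relativizes, the number of strings of a given polynomial length that satisfy a predicate in $\PH$ can be computed in this way to within a factor $1+1/r$. This gives three rules.
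\begin{enumerate}
\item[(i)] If an event concerning the input of the sampler is decidable in $\PH$, the logarithm of its probability is easy.
\item[(ii)] The conditional expectation, given such an event, of an easy function with values in $(-\infty,\infty]$ is easy, provided that its finite values are polynomially bounded. Indeed, an oracle query detects an infinite value. Otherwise, round, shift and scale the values to nonnegative integers, and count the pairs consisting of an input and a positive integer not exceeding its value.
\item[(iii)] The minimum or maximum of an easy function over the strings of polynomial length that satisfy a predicate in $\PH$ is easy, by binary search.
\end{enumerate}
Each rule raises the level of the oracle by a constant, and we nest them a bounded number of times. By (i) and (ii), Shannon quantities are easy.

We also round distributions. Let $0<\eta\le\frac12$ and let $K$ be the least power of two with $K\ge n/\eta$. A distribution $\nu$ on at most $n$ points can be replaced by a distribution $\nu'\ge(1-\eta)\nu$ on the same points whose weights are multiples of $1/K$: round $(1-\eta)\nu$ upwards and distribute the remaining mass. In~\eqref{eq:Theta}, rounding $\nu$ increases $D_\rho(y,\nu)$ by at most $2\eta$, and rounding $\rho$ decreases $\Theta(\rho)$ by at most $2\eta$. If $\nu$ is rounded, and $\rho$ is rounded or equal to $P_Z$, then the logarithm in~\eqref{eq:Theta} is easy by (i), and its finite values are $O(n+\ln K)$ in absolute value. So $D_\rho(y,\nu)$ is easy by (ii).

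(a) By Carath\'eodory's theorem, the minimum over $\nu$ in $\delta_i=\Theta(P_Z)$ is attained on at most $|\Scal|\le n$ points of $\Zcal$. After rounding, $\nu$ is a string of polynomial length, and membership in $\Zcal$ is an $\mathsf{NP}$ predicate. Rules (iii) and (ii) show that $\delta_i$ is easy. The same holds with $Y$ and $Z$ exchanged, so $UI_i$ is easy.

In~\eqref{eq:AC}, the channel from $S$ to $(U,V)$ has polynomially many entries. The objective equals $H(U|Z,V)-H(U|Y,V)$, so by~\eqref{eq:AS} the entries may be rounded to polynomially many bits. Then $\SK$ is, up to the permitted error, a maximum of Shannon quantities over strings of polynomial length. It is easy by (iii).

(b) Now both $\nu$ and $\rho$ live on at most $n$ points. Apply (iii) and (ii) to $\delta_i=\Theta(P_Z)$, and apply (iii), (ii) and (iii) to $\delta_o=\sup_\rho\Theta(\rho)$.

(c) Using (i), let $\hat Y$ be the vector of computed values of $\ln P(s|Y)$, $s\in\Scal$, each either $-\infty$ or a multiple of $\eta$ with error at most $\eta$. This is a function of $Y$ that ranges over an explicit grid of size $O(n/\eta)^{|\Scal|}$. Two values of $Y$ with the same $\hat Y$ have posteriors within a factor $e^{2\eta}$ of each other. Hence $UI(S;Y\backslash\hat Y)\le I(S;Y|\hat Y)\le2\eta$, while $UI(S;\hat Y\backslash Y)=0$. Define $\hat Z$ in the same way. The triangle inequality $UI(S;X\backslash X'')\le UI(S;X\backslash X')+UI(S;X'\backslash X'')$ of~\cite[Proposition~2]{RBOJ} gives
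\[
|UI(S;Y\backslash Z)-UI(S;\hat Y\backslash\hat Z)|\le2\eta.
\]
By (i), we can compute the table of $(S,\hat Y,\hat Z)$ with relative error $\eta$ in each entry, and normalize it. A perturbation of $\ell_1$-size $O(\eta)$ changes $UI$ by $O(\eta\ln(|\Scal|/\eta))$~\cite[Theorem~35 and its proof]{BOJR}. Take $1/\eta$ polynomial in $nr$ and run the algorithm of Theorem~\ref{thm:pspace} on the table.
\end{proof}

\end{document}
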